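\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,fullpage,enumitem,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\one}{\mathbf 1}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\EE}{\mathbb E}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\Psafe}{\Pi_{\mathrm{safe}}^T}

\title{How Much Headroom Does Safe Adaptation Need?\\
{\Large Identification plus Certification}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A controller that probes an unknown constraint may wear out the margin it is
meant to protect. Saligrama recently exhibited a linear--quadratic regulator in
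which this makes safe adaptation impossible: for any fixed amount of quadratic
headroom, all uniformly chance-safe policies suffer linear regret. We ask:
\emph{How much headroom would be enough?}

We find the answer, with its leading constant, for continuous classes of loading
vectors and any number of input channels. At horizon $T$, risk level $T^{-2}$
and noise variance $\sigma^2$, regret turns from linear to sublinear when the
headroom crosses $(3+2\min\{\kappa,3\})\sigma^2\log T$. Here $\kappa\ge1$ is the
factor by which the loading gain is uncertain. No argument based on a single
pair of models can show that more than $\sigma^2\log T$ is needed. The gap
arises because the margin must both locate the model and certify the decision,
and what is spent on the first task is lost to the second.

The threshold is one case of a formula for the headroom required at a prescribed
accuracy, reliability and risk. A corrected least-squares controller attains it.
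With two channels, known gain and headroom $h\sigma^2\log T$, the minimax regret
is linear for $h<5$, is $T^{1-(h-5)^2/8+o(1)}$ for $5\le h\le7$, and is
$\Theta(\sqrt{T\log T})$ for $h>7$.
\end{abstract}

\section{Introduction}

Saligrama~\cite{Sal26} studies regret minimization over policies that are
chance-safe under every initially plausible model. Such a policy may give up
feasibility under an alternative only after it has gathered evidence against
that alternative. The evidence available up to that moment is the
\emph{precommitment information}. When it is bounded, the oracle is out of
reach.

A central example in \cite{Sal26} is a signed regulator with an unknown loading
vector $a$. An input $u$ consumes $(a^\top u)^2$ units of a nonrenewable
headroom $d_0$, and the controller sees the load $a^\top u$ in Gaussian noise.
For fixed $d_0$, regret is linear. The recovery theorem of \cite{Sal26} does not
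apply to this system, since it needs experiments that can be repeated forever.
The regime of unbounded but sublinear information is left open there.

We treat the headroom as a design variable. The transition occurs at
$d_0\asymp\log T$, inside that open regime. Order-of-magnitude bounds cannot
describe it, because the constant in front of $\log T$ sets the exponent of the
regret.

\medskip\noindent\textbf{Identify and certify.}
The following informal count explains the result. To operate for $T$ rounds, the
controller must find a useful input whose load is about $T^{-1/2}$. To reach
regret $T^{1-\beta}$ with $n$ channels, it must also learn $n-2$ further
coordinates to accuracy $T^{-\beta/2}$. This is $\frac m2\log T$ nats, where
$m=1+(n-2)\beta$. A nat costs $2\sigma^2$ units of headroom, so the target
spends $D=m\sigma^2\log T$.

Now take an alternative $a'$ with $k$ times the gain of $a$, and tilt its
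direction slightly until it has just exhausted its headroom. For one sign of the
tilt,
\[
  \sum_t\bigl((a'-a)^\top u_t\bigr)^2\le d_0-(2k-1)D .
\]
The left side is $2\sigma^2$ times the evidence against $a'$, and safety at risk
$T^{-r}$ requires $r\log T$ nats. Headroom spent on identification is therefore
\emph{subtracted} from the evidence, with multiplier $2k-1$.

\medskip\noindent\textbf{Headroom law.}
Ask for cumulative control error $T^{1-\beta}$ outside an event of probability
$T^{-p}$, and for violation probability at most $T^{-r}$. We prove that the
critical headroom is $H(\beta,p)\sigma^2\log T$, where
\begin{equation}\label{eq:H}
  H(\beta,p):=(2k-1)m+2r,\qquad m:=1+(n-2)\beta,\qquad
  k:=\min\Bigl\{\kappa\bigl(1+\sqrt{2p/m}\bigr),\ 1+\sqrt{2r/m}\Bigr\}.
\end{equation}
The model class enters only through its gain uncertainty $\kappa$. The factor
multiplying $\kappa$ comes from rare noise paths on which the target looks weaker
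than it is. The cap on $k$ appears because the tilt needs $k^2D\le d_0$.

\medskip\noindent\textbf{Two-channel example.}
Table~\ref{tab:one} takes the two models of \cite{Sal26} and fills in the
segment between them. Every pair on the segment can be handled with any headroom
constant above $1$. The segment itself needs $5$. Gain uncertainty raises this to
at most $9$.

\begin{table}[h]
\centering\small
\begin{tabular}{@{}lc@{}}
\toprule
\textbf{Model class} & \textbf{Critical $d_0/(\sigma^2\log T)$}\\
\midrule
The pair $\{(1,0),(0,1)\}$ of \cite{Sal26} & $1$\\
The segment joining them & $5$\\
The segment, with gain in $[1,\kappa]$, $\kappa\le3$ & $3+2\kappa$\\
The segment, with gain in $[1,\kappa]$, $\kappa\ge3$ & $9$\\
\bottomrule
\end{tabular}
\caption{\textbf{Headroom needed for sublinear regret} at risk $T^{-2}$. See
Section~\ref{sec:pairs} for the first row and Corollary~\ref{cor:critical} for
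the others.}
\label{tab:one}
\end{table}

\noindent\textbf{Recovery.}
The matching policy nulls a corrected least-squares estimate of the load. It
shuts down if the next input would be unsafe under a model that it has not yet
rejected. The correction keeps the observations almost uncorrelated with the load
of every tilt. The alternatives described above are then the worst ones.

\paragraph{Contributions.}
\begin{enumerate}[leftmargin=*]
\item \textbf{A limit beyond pairs.} Theorem~\ref{thm:limit} shows that
\eqref{eq:H} is necessary for every causal policy. Proposition~\ref{prop:pairs}
shows that no two-model bound can reach it.
\item \textbf{Recovery from a consumable margin.} Theorem~\ref{thm:recovery}
attains \eqref{eq:H} with no reset and no replenishment.
\item \textbf{Regret regimes.} Section~\ref{sec:regimes} gives the critical
headroom for all $n$ and $\kappa$. It gives the minimax regret exponent for two
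channels, and for any number of channels when the gain is sufficiently uncertain.
\end{enumerate}

\section{Setup}\label{sec:setup}

We define the regulator, the model class, and a pathwise measure of performance.

\subsection{Signed regulation with $n$ channels}

We use Variant~II of \cite[Section~4.2]{Sal26}, with $n\ge2$ channels:
\[
  x_{t+1}=\rho x_t+ws_t-\one^\top u_t,\qquad
  y_t=a^\top u_t+\xi_t,\qquad x_1=0,\qquad u_t\in[-U,U]^n .
\]
Here $0\le\rho<1$, $w>0$, and $\one$ is the all-ones vector. The requests $s_t$
are independent fair signs, and the $\xi_t$ are independent
$\mathcal N(0,\sigma^2)$ variables, independent of the requests. The controller
may randomize. It sees $(x_t,s_t)$ before acting and $y_t$ afterward. For any
vector $a$, its \emph{expenditure} is
\[
  D_t(a):=\sum_{i\le t}(a^\top u_i)^2 ,
\]
so $\sqrt{D_t}$ is a seminorm. Write $\ell:=\log T$, fix $h,r>0$, and set
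$d_0:=h\sigma^2\ell$. The class $\Psafe(\Theta)$ consists of the causal policies
with $\PP_a(D_T(a)>d_0)\le T^{-r}$ for all $a\in\Theta$. The commitment time of
\cite{Sal26} relative to $a'$ is $\tau(a'):=\min\{t:D_t(a')>d_0\}$.

For $\lambda>0$, the cost is
$C_T(\pi;a):=\EE_a\sum_{t\le T}(x_{t+1}^2+\lambda\|u_t\|^2)$. Regret and minimax
regret are
\[
  R_T(\pi;a):=C_T(\pi;a)-\inf_{\pi'\in\Psafe(\{a\})}C_T(\pi';a),\qquad
  \mathfrak R_T(\Theta):=\inf_{\pi\in\Psafe(\Theta)}\sup_{a\in\Theta}R_T(\pi;a).
\]
The \emph{gain} of $a$ is $\one^\top a$, and its \emph{direction} is
$[a]:=a/\one^\top a$.

\begin{assumption}[Model class and input range]\label{ass:class}
We have $\Theta_0=\{gb:b\in\mathcal B,\ g_-(b)\le g\le g_+(b)\}$. The set
$\mathcal B$ is the closure of a nonempty bounded open subset of the hyperplane
$\{\one^\top b=1\}$, and $0<g_-\le g_+$ are continuous on $\mathcal B$. Also,
$U>U_0:=w/\bigl(2(1-\rho)\sqrt{\lambda(1-\rho^2)}\bigr)$.
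\end{assumption}

The \emph{gain uncertainty} is $\kappa:=\max_{\mathcal B}g_+/g_-$. It equals one
for the simplex and for the set of nonnegative unit vectors.
Assumption~\ref{ass:class} is in force throughout. Dividing $u,x,y,w,U$ by
$\sigma$, we take $\sigma=1$ from now on. Positive constants $c,C$ and all
$O(\cdot)$ and $o(\cdot)$ terms are uniform in the policy, the model and the
round, and $T$ is assumed large. We fix an orthonormal basis
$e_1,\dots,e_{n-1}$ of $\one^\perp$.

\subsection{Zero-load control}

Let $a$ have positive gain. Let $\one_a$ be the orthogonal projection of $\one$
onto $a^\perp$, and put $\chi:=\|\one_a\|^2$. Define $K\ge1$, $J$ and $v(a)$ by
\[
  K=1+\rho^2J,\qquad J=\frac{\lambda K}{\lambda+K\chi},\qquad
  v(a):=\frac J\lambda\one_a .
\]
These depend only on $[a]$. With $\zeta_t:=\rho x_t+ws_t$, the feedback
$u_t=\zeta_tv(a)$ is the stationary LQ controller restricted to $a^\perp$. Let
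$\zeta^\circ_t(a)$ and $u^\circ_t(a)$ be the signals it would produce, from
$x_1=0$, on the actual requests.

\begin{definition}[Control error]
Put $\delta_t:=u_t-\zeta_tv(a)$ and
$\mathcal E_T(a):=\sum_{t\le T}\|\delta_t\|^2$.
\end{definition}

\begin{lemma}[Regret and control error]\label{lem:lq}
\leavevmode
\begin{enumerate}[label=(\roman*),nosep]
\item If $\pi\in\Psafe(\{a\})$ and $\Delta_T:=\sqrt{T\ell}+T^{1-r}$, then
$\lambda\EE_a\mathcal E_T(a)-C\Delta_T\le R_T(\pi;a)\le
C\EE_a\mathcal E_T(a)+C\Delta_T$.
\item Pathwise, $\|u^\circ_t(a)\|\le U_0$,
$\|u_t^\circ(a)-u_t^\circ(a')\|\le C\|[a]-[a']\|$, and
$\mathcal E_T(a)\le C\sum_t\|u_t-u_t^\circ(a)\|^2$.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:setup}.

\section{Fundamental Headroom Limits}\label{sec:limits}

We first record what pairs of models can show. We then let the record select the
alternative from a small family fixed in advance.

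\subsection{Two models}\label{sec:pairs}

For the pair in Table~\ref{tab:one} at $r=2$, \cite{Sal26} bounds the
precommitment information by $2d_0+o(1)$. Under the parameter conditions stated
there, the exact bound in \cite[Theorem~1]{Sal26} then gives linear regret for
$h<1$. This is as far as any pair can go.

\begin{proposition}[Pairs need little headroom]\label{prop:pairs}
If $h>r/2$, then $\sup_{a,a'\in\Theta_0}\mathfrak R_T(\{a,a'\})=o(T)$.
\end{proposition}

The proof is in Appendix~\ref{app:pairs}. The pair may depend on $T$, so the
optimized bound of \cite[Corollary~3]{Sal26} is also $o(T)$ in this range.

\subsection{Expenditure forces premature commitment}

We use a standard change-of-measure inequality.

\begin{lemma}[Pathwise change of measure]\label{lem:com}
Run one policy under two laws $\PP,\PP'$ in which $y_t$ is conditionally Gaussian
with unit variance and means $\phi_t,\phi'_t$. Let these means be bounded
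functions of $u_t$ and the past. Let $\tau\le T$ be a stopping time, and let $F$
be an event determined by time $\tau$ on which
$\frac12\sum_{t\le\tau}(\phi_t-\phi_t')^2\le I$. Then
\[
  \sqrt{\log(1/\PP'(F))}\le\sqrt{\log(1/\PP(F))}+\sqrt I .
\]
\end{lemma}

\begin{proof}
Let $Z$ be the likelihood ratio $d\PP/d\PP'$ at time $\tau$. For $q>1$, the
variable $Z^q\exp\{-\frac{q(q-1)}2\sum_{t\le\tau}(\phi_t-\phi'_t)^2\}$ has mean
one under $\PP'$. Hence $\EE'[Z^q;F]\le e^{q(q-1)I}$, and H\"older's inequality
gives $\PP(F)\le e^{(q-1)I}\PP'(F)^{1-1/q}$. Put $L:=\log(1/\PP'(F))$. We may
assume $0<I<L<\infty$. Taking $q=\sqrt{L/I}$ gives
$\PP(F)\le e^{-(\sqrt L-\sqrt I)^2}$.
\end{proof}

Fix an interior point $\bar b$ of $\mathcal B$ and numbers $\mu>0$,
$1\le\gamma\le g_+(\bar b)/g_-(\bar b)$ and $k\ge\gamma$. The \emph{targets} are
the models $a=g_-(b)b$ with $\|b-\bar b\|\le1/\ell$. Put
$W_t:=\sum_{j<n}D_t(e_j)$. Call round $t$ \emph{early} if $W_{t-1}<\ell^2$ and
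\emph{late} otherwise. For a target $a$, let $\QQ_a$ be the law in which $y_t$
has mean
\[
  \phi_t:=a^\top u_t\ \text{ in early rounds},\qquad
  \phi_t:=(\gamma/k)\,a^\top u_t\ \text{ in late rounds}.
\]
This law need not belong to the model class. Write
$\gamma a^\top u_i=k_i\phi_i$, where $k_i=\gamma$ in early rounds and $k_i=k$ in
late rounds. Define
\[
  \Xi_t:=\sum_{i\le t}(2\gamma a^\top u_i-\phi_i)\phi_i
        =\sum_{i\le t}(2k_i-1)\phi_i^2 .
\]
Since $z^2/(2z-1)$ increases on $[1,\infty)$,
\begin{equation}\label{eq:low}
  \Xi_t<(2k-1)\mu\ell\quad\Longrightarrow\quad
  D_t(\gamma a)\le k^2\mu\ell\quad\text{and}\quad
  \sum_{\text{late }i\le t}\phi_i^2\le\mu\ell .
\end{equation}

\begin{lemma}[Premature commitment]\label{lem:premature}
Suppose $\max\{h,k^2\mu\}<(2k-1)\mu+2r$. Then, uniformly over targets and over
$\pi\in\Psafe(\Theta_0)$,
\[
  \QQ_a\bigl(\Xi_T\ge(2k-1)\mu\ell,\ W_T\ge\ell^2\bigr)\to0 .
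\]
\end{lemma}

\begin{proof}
Choose $h'$ and $0<r'<r$ with $\max\{h,k^2\mu\}<h'<(2k-1)\mu+2r'$. Consider the
vectors $\gamma a+\theta e_j$, where $j<n$ and $\theta$ lies in the grid
\[
  \{0\}\cup\{\pm\ell^{-1/4}(1+1/\ell)^{-i}:i=0,1,\dots,\lfloor\ell^2\rfloor\}.
\]
Their directions tend to $\bar b$, and their gains tend to
$\gamma g_-(\bar b)\in[g_-(\bar b),g_+(\bar b)]$. So for each of them we can fix
a scalar multiple $a'=(1+o(1))(\gamma a+\theta e_j)$ in $\Theta_0$. This gives
$O(\ell^2)$ nonrandom alternatives.

Fix a record in the stated event. Let $t$ be the first time at which
$\Xi_t\ge(2k-1)\mu\ell$ and at least one of $W_t\ge\ell^2$ and
$D_t(\gamma a)>h'\ell$ holds. Minimality and \eqref{eq:low} give
$D_{t-1}(\gamma a)\le h'\ell$. We claim that some $j$ and grid point $\theta$
satisfy
\begin{equation}\label{eq:tune}
  D_t(\gamma a+\theta e_j)=h'\ell+O(1),\qquad
  \theta\sum_{i\le t}\phi_i\,e_j^\top u_i\ge0 .
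\end{equation}
If $D_t(\gamma a)>h'\ell$, take $\theta=0$. Otherwise choose $j$ with
$D_t(e_j)\ge\ell^2/n$, and choose the sign of $\theta$ to meet the second
condition. The function $\theta\mapsto\sqrt{D_t(\gamma a+\theta e_j)}$ has
Lipschitz constant $\sqrt{D_t(e_j)}$. It is at most $\sqrt{h'\ell}$ at zero and
exceeds this value at $|\theta|=\ell^{-1/4}$. Moving away from zero, let $\theta$
be the first grid point at which it exceeds $\sqrt{h'\ell}$, and let $\theta'$ be
the preceding one. If $\theta'\ne0$, the triangle inequality gives
\[
  |\theta-\theta'|\sqrt{D_t(e_j)}=\ell^{-1}\sqrt{D_t(\theta'e_j)}
  \le2\sqrt{h'/\ell}.
\]
If $\theta'=0$, then $|\theta|=O(1/T)$ and the left side is $O(T^{-1/2})$. This
proves \eqref{eq:tune}.

Expanding the square and using \eqref{eq:tune},
\[
  \sum_{i\le t}\bigl((\gamma a+\theta e_j)^\top u_i-\phi_i\bigr)^2
  \le D_t(\gamma a+\theta e_j)-\Xi_t
  \le\bigl(h'-(2k-1)\mu\bigr)\ell+O(1).
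\]
The factor $1+o(1)$ changes this sum and the expenditure by $o(\ell)$. Thus the
corresponding alternative has $\tau(a')\le t$, and the record lies in
\[
  F(a'):=\Bigl\{\tau(a')\le T,\
  \tfrac12\textstyle\sum_{i\le\tau(a')}(a'^\top u_i-\phi_i)^2\le r'\ell\Bigr\}.
\]
Safety gives $\PP_{a'}(F(a'))\le T^{-r}$, so Lemma~\ref{lem:com} gives
$\QQ_a(F(a'))\le T^{-(\sqrt r-\sqrt{r'})^2}$. A union bound over the $O(\ell^2)$
alternatives finishes the proof.
\end{proof}

\subsection{The headroom limit}

\begin{theorem}[Headroom limit]\label{thm:limit}
Let $0\le\beta\le1/2$, $0\le p\le r$ and $h<H(\beta,p)$. There is $c_0>0$ such
that, for all large $T$, every $\pi\in\Psafe(\Theta_0)$ satisfies
\[
  \sup_{a\in\Theta_0}\PP_a\bigl(\mathcal E_T(a)>c_0T^{1-\beta}\bigr)
  \ge\tfrac12T^{-p}.
\]
\end{theorem}

\noindent\emph{Interpretation.} Under $\QQ_a$, small expenditure does not locate
the target, and large expenditure is a premature commitment. So the policy fails
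under $\QQ_a$. The true noise imitates $\QQ_a$ with probability at least of order
$T^{-p}$.

\begin{proof}
Choose an interior point $\bar b\ne\one/n$ for which $h<H(\beta,p)$ still holds
when $\kappa$ is replaced by $g_+(\bar b)/g_-(\bar b)$, and make this
replacement. Take $m,k$ from \eqref{eq:H} and put $\gamma:=\min\{\kappa,k\}$.
Choose $\mu\in(0,m)$ with $h<(2k-1)\mu+2r$. The definition of $k$ gives
\begin{equation}\label{eq:params}
  (k-1)^2\mu<2r,\qquad (k/\gamma-1)^2\mu\le2p\mu/m .
\end{equation}
The first inequality shows that Lemma~\ref{lem:premature} applies. Define
\[
  \mathsf X:=\Bigl\{\textstyle\sum_t\zeta_t^2\ge w^2T/4\Bigr\},\quad
  \mathsf S_a:=\mathsf X\cap\{\mathcal E_T(a)\le c_0T^{1-\beta}\},\quad
  \mathsf L_a:=\{\Xi_T<(2k-1)\mu\ell\}.
\]
Given the past, $\zeta_t^2\ge w^2$ with probability at least $1/2$. So
$\mathsf X$ has probability at least $1-e^{-T/8}$ under every law considered.

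\emph{Step 1: a record serves few targets.}
The vector $v(\bar b)$ is nonzero and orthogonal to $\bar b$, so it is not a
multiple of $\one$. Pick a unit $e\perp\one$ with $e^\top v(\bar b)>0$. On
$\mathsf S_a$ we have
$\sqrt{D_T(e)}\ge|e^\top v(a)|w\sqrt T/2-\sqrt{c_0T}$. For small $c_0$, therefore,
\begin{equation}\label{eq:excite}
  W_T\ge D_T(e)\ge cT\quad\text{on }\mathsf S_a .
\end{equation}
Suppose one record lies in $\mathsf S_a\cap\mathsf L_a$ for two targets, with
directions $b$ and $b'$. Then $\|v(b)-v(b')\|\le CT^{-\beta/2}$. The direction is
recovered from $v=v(b)$ by $b=[\one-vv^\top\one/\|v\|^2]$, a smooth map near
$v(\bar b)$. Hence $\|b-b'\|\le CT^{-\beta/2}$. Also $D_T(b-b')\le C\ell$ by
\eqref{eq:low}. If $b-b'$ is parallel to $e$, then \eqref{eq:excite} gives
$\|b-b'\|\le C\sqrt{\ell/T}$. The directions served by one record thus have
$(n-1)$-dimensional volume at most
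$C\sqrt{\ell/T}\,T^{-(n-2)\beta/2}=T^{-m/2+o(1)}$.

\emph{Step 2: small expenditure fails.}
Let $\QQ_\circ$ have mean $\bar a^\top u_t$ in early rounds and zero in late
rounds, where $\bar a:=g_-(\bar b)\bar b$. This law does not depend on the target.
The ball of target directions has volume $c\ell^{1-n}$. By Step~1 and Fubini's
theorem, some target satisfies
$\QQ_\circ(\mathsf S_a\cap\mathsf L_a)\le T^{-m/2+o(1)}$. Fix it. We have
\[
  a-\bar a=\bigl(1-g_-(\bar b)/g_-(b)\bigr)a+g_-(\bar b)(b-\bar b).
\]
On $\mathsf L_a$, the first term has expenditure $o(\ell)$. The second lies in
$\one^\perp$ and has norm $O(1/\ell)$, so its expenditure over early rounds is
$O(1)$. With \eqref{eq:low}, the squared distance between the means of $\QQ_a$
and $\QQ_\circ$ is at most $(\mu+o(1))\ell$ on $\mathsf L_a$. Since $\mu<m$,
Lemma~\ref{lem:com} gives $\QQ_a(\mathsf S_a\cap\mathsf L_a)\to0$.

\emph{Step 3: return to the true law.}
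Let $F:=\mathsf X\cap\mathsf S_a^c\cap(\mathsf L_a\cup\{W_T<\ell^2\})$. Step~2,
Lemma~\ref{lem:premature} and \eqref{eq:excite} give $\QQ_a(F)\to1$. The means of
$\PP_a$ and $\QQ_a$ differ only in late rounds, by $(k/\gamma-1)\phi_t$. There
are no late rounds if $W_T<\ell^2$. By \eqref{eq:low} and \eqref{eq:params},
Lemma~\ref{lem:com} applies to $F$ with $I=p\ell\mu/m$. It gives
$\PP_a(F)\ge\frac12T^{-p}$ for large $T$. Finally,
$\mathcal E_T(a)>c_0T^{1-\beta}$ on $F$.
\end{proof}

\section{Safe Oracle Recovery from a Consumable Margin}\label{sec:recovery}

The policy surveys $n-1$ planes and then regulates inside a single plane.
Freezing that plane keeps it from paying for coordinates it no longer needs.

\subsection{Neutral-input policy}

Fix $0<\beta\le1/2$, and put $N:=\lceil T^\beta\sqrt\ell\rceil$ and
$t_1:=(n-1)N$. Each round is assigned to a plane
$\mathcal P_j:=\operatorname{span}(\one,e_j)$, $1\le j\le n$, with $e_n$ chosen
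below. Let $\sum_{(j)}$ denote a sum over the completed rounds assigned to
$\mathcal P_j$. With matrices regarded as operators on $\mathcal P_j$, define
\begin{gather*}
  V_j:=\Lambda_j+\sum_{(j)}u_iu_i^\top,\qquad S_j:=\sum_{(j)}y_iu_i,\qquad
  \hat a_j:=V_j^{-1}S_j,\\
  \nu_j:=\ell+\sum_{(j)}(e_j^\top u_i)^2,\qquad
  z_j:=e_j^\top S_j/\sqrt{\nu_j}.
\end{gather*}
Call $u\in\mathcal P_j$ \emph{neutral} if
\begin{equation}\label{eq:neutral}
  \Bigl(\hat a_j+\frac{2z_j^3}{\sqrt{\ell\nu_j}}\,e_j\Bigr)^{\!\top}u=0 .
\end{equation}
Neutral vectors of every length exist. The policy has four parts. Ties are broken
by a fixed measurable rule, and sums over $j$ omit $j=n$ while $t\le t_1$.
\begin{enumerate}[leftmargin=*]
\item \emph{Survey.} Rounds $1,\dots,t_1$ cycle through $j=1,\dots,n-1$, with
$\Lambda_j:=\sqrt\ell\,\Id$. Propose a neutral vector of length $U$.
\item \emph{Regulation.} After round $t_1$, pick $\tilde a$ from the list
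$\mathcal C_{t_1}$ defined below. Pick a unit $e_n\perp\one$ with
$\tilde a\in\mathcal P_n$, and a unit $\omega\in\mathcal P_n$ orthogonal to
$\tilde a$. Set $\Lambda_n:=\sqrt\ell\,\Id+(N/\ell)\omega\omega^\top$. In each
later round, propose a neutral $u\in\mathcal P_n$ with
$\|u\|=\|u^\circ_t(\tilde a)\|$ and $u^\top u^\circ_t(\tilde a)\ge0$.
\item \emph{Candidate list.} Put $\mathcal C_0:=\Theta_0$ and
$\mathcal C_t:=\{a\in\mathcal C_{t-1}:X_t(a)\le\Gamma(r)\}$, where, after
round~$t$,
\[
  X_t(a):=\sum_j\Bigl\|\sum_{(j)}(y_i-a^\top u_i)u_i\Bigr\|_{V_j^{-1}}^2,\qquad
  \Gamma(q):=2(1+1/\ell)(q\ell+3n\log\ell).
\]
\item \emph{Safety filter.} Accept the proposal $u$ if
$\mathcal C_{t-1}\ne\varnothing$ and $D_{t-1}(a)+(a^\top u)^2\le d_0$ for all
$a\in\mathcal C_{t-1}$. Otherwise shut down and use the zero input from then on.
\end{enumerate}
Call $t\ge1$ \emph{live} if the first $t$ proposals were accepted. At a live
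time, $D_t(a)\le d_0$ for every $a\in\mathcal C_{t-1}$.

\subsection{Three properties}

Write $a_j$ for the orthogonal projection of $a$ onto $\mathcal P_j$.

\begin{lemma}[Candidates align]\label{lem:align}
Let $t$ be live and $a,a'\in\mathcal C_{t-1}$. Then
$\|a_j\|^2_{\Lambda_j}\le C\sqrt\ell$ for each plane in use. If $t\ge n\ell^2$,
then also $\|[a]-[a']\|^2\le C\ell/\min\{t,t_1\}$.
\end{lemma}

\begin{lemma}[Confidence before commitment]\label{lem:conf}
Let $a\in\Theta_0$ and $q\ge0$. With $\PP_a$-probability at least
$1-\frac12T^{-q}$, we have $X_t(a)\le\Gamma(q)$ at every live $t$ with
$a\in\mathcal C_{t-1}$.
\end{lemma}

The usual confidence radius contains $\log\det V_j$, which has the same order as
the headroom. Lemma~\ref{lem:conf} avoids that term. A model is tested only while
its own expenditure is small, and this makes $V_j$ nearly diagonal in a basis
known in advance.

\begin{lemma}[Potential bound]\label{lem:pot}
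Let $a\in\Theta_0$ and
$\Phi_t:=\sum_j\bigl(\|\hat a_j\|_{V_j}^2+z_j^4/\sqrt\ell\bigr)$. With
$\PP_a$-probability at least $1-3T^{-r-1}$, at every live $t$ with
$a\in\mathcal C_{t-1}$ we have $\Phi_t\le(m+o(1))\ell$, and $\Phi_t=o(\ell)$ if
$t\le n\ell^2$.
\end{lemma}

The proofs are in Appendix~\ref{app:recovery}. Condition~\eqref{eq:neutral}
cancels the first-order change of $\Phi_t$, whatever the observation.

\subsection{Safe recovery theorem}

\begin{theorem}[Recovery above the limit]\label{thm:recovery}
Let $0<\beta\le1/2$, $0\le p\le r$ and $h>H(\beta,p)$. For large $T$, the
neutral-input policy belongs to $\Psafe(\Theta_0)$ and
\[
  \sup_{a\in\Theta_0}
  \PP_a\bigl(\mathcal E_T(a)>CT^{1-\beta}\sqrt\ell\bigr)\le T^{-p}.
\]
\end{theorem}

Since $H$ is continuous, for $0\le\beta<1/2$ a slight increase of $\beta$ gives
error $o(T^{1-\beta})$. Theorems~\ref{thm:limit} and~\ref{thm:recovery} therefore
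match.

\begin{proof}
\emph{Safety.} The filter permits a violation under $a$ only after $a$ has been
deleted at a live time. By Lemma~\ref{lem:conf} with $q=r$, this has probability
at most $T^{-r}$.

\emph{No shutdown.} Work on the events of Lemma~\ref{lem:conf} with $q=p$ and of
Lemma~\ref{lem:pot}. Their intersection has probability at least $1-T^{-p}$.
Since $p\le r$, the true model $a$ is not deleted at any live time. Fix a live
$t$ and $a'\in\mathcal C_t$. Identify a model with the family of its projections,
and put $\langle a,a'\rangle_V:=\sum_ja_j^\top V_ja'_j$. From
\[
  V_j(\hat a_j-a'_j)=\sum_{(j)}(y_i-a'^\top u_i)u_i-\Lambda_ja_j'
\]
and Lemma~\ref{lem:align}, we get
$\|a'-\hat a\|_V\le\sqrt{X_t(a')}+O(\ell^{1/4})$. Thus, up to $o(\ell)$,
\begin{equation}\label{eq:three}
  \|a'-\hat a\|_V^2\le2r\ell,\qquad \|a-\hat a\|_V^2\le2p\ell,\qquad
  A:=\|\hat a\|_V^2\le m\ell .
\end{equation}
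The triangle inequality gives
\begin{equation}\label{eq:first}
  D_t(a')\le\|a'\|_V^2\le\bigl(\sqrt A+\sqrt{2r\ell}\bigr)^2+o(\ell).
\end{equation}
If $t\le n\ell^2$, then $A=o(\ell)$ and $D_t(a')\le(2r+o(1))\ell$.

Suppose $t>n\ell^2$. Write $a'=\gamma a+f$, where
$\gamma:=\one^\top a'/\one^\top a$, so that $f\perp\one$. By
Lemma~\ref{lem:align} and uniform continuity,
$0<\gamma\le g_+([a'])/g_-([a])\le\kappa+o(1)$. The projection of $f$ onto
$\mathcal P_j$ is $(f^\top e_j)e_j$, and
$(f^\top e_j)^2\nu_j\le\ell\|f\|^2+D_t(f)\le C\ell$. Lemma~\ref{lem:pot} gives
$|z_j|\le C\ell^{3/8}$. Therefore
\[
  |\langle f,\hat a\rangle_V|=\Bigl|\sum_j(f^\top e_j)\sqrt{\nu_j}\,z_j\Bigr|
  \le C\ell^{7/8}.
\]
Also $\langle a,\hat a\rangle_V\le A+\sqrt A\,\|a-\hat a\|_V$. With
\eqref{eq:three}, these bounds give
\begin{align}
  D_t(a')\le\|a'\|_V^2
  &=\|a'-\hat a\|_V^2+2\gamma\langle a,\hat a\rangle_V
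    +2\langle f,\hat a\rangle_V-A\notag\\
  &\le\bigl(2r+(2\kappa-1)m+2\kappa\sqrt{2pm}+o(1)\bigr)\ell .\label{eq:second}
\end{align}
Bounds \eqref{eq:second} and \eqref{eq:first} correspond to the two choices of
$k$ in \eqref{eq:H}. At every live time, then,
$D_t(a')\le(H(\beta,p)+o(1))\ell$ for all $a'\in\mathcal C_t$. This is also true
at $t=0$. The next proposal adds $O(1)$, so it is accepted. By induction the
policy never shuts down.

\emph{Control error.} Let $t>t_1$. The vectors $u_t$ and $u^\circ_t(\tilde a)$
lie in $\mathcal P_n$, have equal length, and make an angle of at most $\pi/2$.
The second is orthogonal to $\tilde a\in\mathcal P_n$. Lemma~\ref{lem:align}
gives $\|[a]-[\tilde a]\|^2\le C\ell/N$. Hence
\[
  \|u_t-u_t^\circ(\tilde a)\|\le\sqrt2\,|\tilde a^\top u_t|/\|\tilde a\|
  \le C|a^\top u_t|+C\sqrt{\ell/N}.
\]
Lemma~\ref{lem:lq}(ii) now gives
$\mathcal E_T(a)\le C(N+d_0+T\ell/N)\le CT^{1-\beta}\sqrt\ell$.
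\end{proof}

\begin{remark}[Certainty equivalence]
Without the cubic term, \eqref{eq:neutral} is regularized certainty equivalence.
The proof of \eqref{eq:first} survives if the quartic term is also dropped from
$\Phi_t$. The simpler rule is thus optimal when $k=1+\sqrt{2r/m}$. The correction
is used only in \eqref{eq:second}, to profit from knowledge of the gain.
\end{remark}

\section{Regret Regimes}\label{sec:regimes}

We now return to the expected-regret criterion of \cite{Sal26}.

\begin{corollary}[Critical headroom]\label{cor:critical}
Let $h_c:=2r-1+2\min\{\kappa,1+\sqrt{2r}\}$. If $h<h_c$, then
$\mathfrak R_T(\Theta_0)=\Theta(T)$. If $h>h_c$, then
$\mathfrak R_T(\Theta_0)=O(T^{1-c})$ for some $c>0$.
\end{corollary}

\begin{proof}
We have $h_c=H(0,0)$. Apply Lemma~\ref{lem:lq}(i), together with
Theorem~\ref{thm:limit} at $\beta=p=0$ or Theorem~\ref{thm:recovery} at small
$\beta=p>0$. On the exceptional event use $\mathcal E_T\le CT$.
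\end{proof}

The threshold does not depend on the number of channels. Far above it, the
learner still has to keep a certification reserve that the oracle is free to
spend. This sets a floor on the regret.

\begin{proposition}[Regret floor]\label{prop:floor}
Let $r>1$. For every $h$, $\mathfrak R_T(\Theta_0)\ge c\sqrt{T\log T}$. If
$h>H(\frac12,\frac12)$, then $\mathfrak R_T(\Theta_0)=\Theta(\sqrt{T\log T})$.
\end{proposition}

The proof is in Appendix~\ref{app:floor}.

\begin{corollary}[Regret exponents]\label{cor:exponents}
Let $r>1$, $h\ge h_c$ and $\bar h:=(1+\sqrt{2r})^2$. Then
$\mathfrak R_T(\Theta_0)=T^{1-\min\{\alpha,1/2\}+o(1)}$ in each of the following
cases:
\[
  \alpha=
  \begin{cases}
  (h-h_c)^2/(8\kappa^2),& n=2,\ h<\bar h,\\[1mm]
  1/2,& n=2,\ h>\bar h,\\[1mm]
  \bigl((\sqrt h-\sqrt{2r})^2-1\bigr)/(n-2),& n\ge3,\ \kappa\ge1+\sqrt{2r}.
  \end{cases}
\]
\end{corollary}

\begin{proof}
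For $n=2$, $H(\beta,p)=\min\{h_c+2\kappa\sqrt{2p},\bar h\}$. In the third case,
$H(\beta,p)=(\sqrt m+\sqrt{2r})^2$. The upper bound is trivial if $\alpha=0$.
Otherwise apply Theorem~\ref{thm:recovery} with $\beta=p$ just below
$\min\{\alpha,1/2\}$. If $\alpha\ge1/2$, the lower bound is
Proposition~\ref{prop:floor}. Otherwise take any $\alpha'\in(\alpha,1/2)$ and
apply Theorem~\ref{thm:limit} with $(\beta,p)=(0,\alpha')$ in the first case and
$(\alpha',0)$ in the third. Lemma~\ref{lem:lq}(i) converts both bounds to regret.
\end{proof}

With two channels, the exponent is set by the probability of failure. With many
channels and uncertain gain, it is set by the accuracy the controller can afford.
The exponent can jump. For $n=2$, $r=2$ and $\kappa\ge3$, regret falls from
$\Theta(T)$ to $\Theta(\sqrt{T\log T})$ as $h$ crosses $9$.

\section{Related Work}

\noindent\textbf{Safe adaptation.}
The regulator, the regret criterion and the idea of stopping the record at
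commitment are due to Saligrama~\cite{Sal26}. That paper also gives a list-Fano
bound for several alternatives, as a limit separate from the pairwise one. Our
lower bound shows that identification and exclusion draw on one budget and
computes how they combine. Square-root regret is known for constrained LQR under
constraints imposed at each step~\cite{SJ25,HJA26}, where there is no
nonrenewable margin. Aggarwal~\cite{Agg26} finds the optimal order,
$\sqrt{T\log T}$, of expected budget violation compatible with square-root regret
in online convex optimization with noisy constraints. That budget is signed and
can be repaid.

\medskip\noindent\textbf{Adaptive design and self-tuning regulation.}
Lai and Robbins~\cite{LR79} showed that a root can be tracked at logarithmic
cumulative squared cost. Guo~\cite{Guo95} and Liu~\cite{Liu26} prove exact
almost-sure logarithm laws for least-squares regulators. The term
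$m\sigma^2\log T$ is the counterpart of those laws. Liu also uses a least-squares
energy identity and the near-diagonal form of the information matrix in a basis
aligned with the true parameter. Lemmas~\ref{lem:conf} and~\ref{lem:pot} rest on
related structure. These works describe typical paths. They do not give the
budget needed at a polynomially small risk, or the value of the option to stop.

\medskip\noindent\textbf{Feedback communication.}
The price $2\sigma^2$ per nat is the wideband limit of the Gaussian channel. On
the branch $H=(\sqrt m+\sqrt{2r})^2$, formula \eqref{eq:H} has the form of the
wideband sphere-packing exponent~\cite[Chapter~8]{Gal68}. Stochastic
approximation was used for feedback coding by Schalkwijk and
Kailath~\cite{SK66}, and Wyner~\cite{Wyn68} analyzed their scheme under a peak
energy constraint. The law $\QQ_a$ follows the auxiliary-channel method of
Haroutunian~\cite{Har77}, and shutdown resembles an erasure~\cite{For68}. In our
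problem the encoder is fixed by the plant, and the receiver must certify the
energy that was spent.

\medskip\noindent\textbf{Mixtures and potentials.}
Lemma~\ref{lem:conf} uses the method of mixtures~\cite{PKL04,APS11}. Choosing an
action that cancels the first-order change of a potential is Blackwell's
condition, in the form given in~\cite{CL03}.

\section{Discussion and Limitations}

\noindent\textbf{Design implications.}
Checking every pair of models can understate the required margin by a factor of
five to nine at risk $T^{-2}$. Calibrating the gain lowers the critical headroom
only once the gain is known to within a factor of $1+\sqrt{2r}$. Since headroom
is measured in units of $\sigma^2$, a constant-factor improvement of the sensor
can change the regret exponent.

\medskip\noindent\textbf{Limits of the present results.}
The headroom law and the critical value hold for all $n$ and $\kappa$. For
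$n\ge3$, $\kappa<1+\sqrt{2r}$ and $h_c<h<H(\frac12,\frac12)$, our theorems bound
the exponent of the \emph{expected} regret from both sides, but we have not
determined it in general. The results are asymptotic, the error terms vanish
slowly, and the policy is not tuned for short horizons. We assume Gaussian noise
of known variance, a scalar regulated state, and an input box wide enough for the
zero-load controller. We do not address the cost of evaluating the safety filter.

\appendix

\section{Proofs for Sections~\ref{sec:setup} and~\ref{sec:limits}}

\subsection{Proof of Lemma~\ref{lem:lq}}\label{app:setup}

The map $K\mapsto1+\rho^2\lambda K/(\lambda+K\chi)$ is a $\rho^2$-contraction of
$[1,(1-\rho^2)^{-1}]$ and is Lipschitz in $\chi$. So $K$ is well defined and
Lipschitz in $\chi$. Since $\|[a]\|\ge n^{-1/2}$, the vectors $\one_a$ and $v(a)$
are Lipschitz in $[a]$. Moreover
\[
  1-\one^\top v=J/K\in(0,1],\qquad \|v\|\le\tfrac12\sqrt{K/\lambda},\qquad
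  2(J\one-\lambda v)=\psi a,\qquad \psi:=2J\,\one^\top a/\|a\|^2>0 .
\]
Substitute $u_t=\zeta_tv+\delta_t$ and $x_{t+1}=\zeta_t-\one^\top u_t$, and use
$a^\top\delta_t=a^\top u_t$. This gives
\[
  Kx_{t+1}^2+\lambda\|u_t\|^2
  =J\zeta_t^2+K(\one^\top\delta_t)^2+\lambda\|\delta_t\|^2-\psi\zeta_ta^\top u_t .
\]
Now $K=1+\rho^2J$ and $\EE\zeta_t^2=\rho^2\EE x_t^2+w^2$, and the state is
bounded. Summing over $t$,
\begin{equation}\label{eq:cost}
  C_T(\pi;a)=TJw^2+\EE_a\sum_t\bigl[K(\one^\top\delta_t)^2
  +\lambda\|\delta_t\|^2-\psi\zeta_ta^\top u_t\bigr]+O(1).
\end{equation}
The sum $|\sum_t\zeta_ta^\top u_t|$ is at most $C\sqrt{Td_0}$ on the safe event
and $CT$ otherwise. For a chance-safe policy its expectation is $O(\Delta_T)$.

The recursion $\zeta^\circ_{t+1}=\rho(J/K)\zeta^\circ_t+ws_{t+1}$ has its pole in
$[0,\rho]$. Hence $|\zeta^\circ_t|\le w/(1-\rho)$, and $\zeta^\circ_t$ is
Lipschitz in $[a]$ uniformly in $t$. This proves the first two claims of (ii).
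The zero-load controller is thus admissible and safe, with $\delta_t=0$. So the
oracle cost is $TJw^2+O(\Delta_T)$, and (i) follows from \eqref{eq:cost}.
Finally, $\delta_t=(u_t-u^\circ_t)+(\zeta_t^\circ-\zeta_t)v$, and
$\zeta^\circ-\zeta$ is the output of a filter with pole $\rho$ driven by
$\rho\one^\top(u-u^\circ)$. This proves the last claim.\qed

\subsection{Proof of Proposition~\ref{prop:pairs}}\label{app:pairs}

The first phase uses inputs orthogonal to $a+a'$. Then $a^\top u_t=-a'^\top u_t$,
and the two expenditures agree. If $\|[a]-[a']\|\le T^{-1/4}$, use
$u^\circ_t(a+a')$. Otherwise use a constant input of length $U$ in the span of
$a$ and $a'$. Its load has size $U\|a\wedge a'\|/\|a+a'\|\ge cT^{-1/4}$. End the
phase when the next input would exceed $d_0$. In the second case this takes
$O(\sqrt T\ell)$ rounds. In the first case the phase may last to the horizon.

Let $L:=2\sum y_t\,a^\top u_t$ be the log-likelihood ratio of $a$ against $a'$ at
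the end of the phase. Afterward use $u^\circ_t(a)$ if $L\ge r\ell$, use
$u^\circ_t(a')$ if $L\le-r\ell$, and use zero otherwise. A violation under $a'$
requires $L\ge r\ell$, which has probability at most $T^{-r}$ by Markov's
inequality. The same holds with the models exchanged.

Under $a$, if the phase ends before the horizon, then
$L=2d_0-O(1)+2\sum\xi_ta^\top u_t$. The last term has mean zero and variance at
most $4d_0$. Since $2h>r$, the probability that the phase ends early with
$L<r\ell$ tends to zero. Off that event,
$\sum_t\|u_t-u^\circ_t(a)\|^2=O(\sqrt T\ell)$ by Lemma~\ref{lem:lq}(ii), because
$[a+a']$ lies between $[a]$ and $[a']$. Lemma~\ref{lem:lq} and symmetry finish
the proof.\qed

\section{Proofs for Section~\ref{sec:recovery}}\label{app:recovery}

\subsection{Proof of Lemma~\ref{lem:align}}

Let $t\ge n\ell^2$ and $t':=\min\{t,t_1\}$. Each plane with $j<n$ has been used
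at least $t'/(2n)$ times. An input in $\mathcal P_j$ has the form
$u=u'\one+(e_j^\top u)e_j$, where $u'=[a]^\top u-([a]^\top e_j)(e_j^\top u)$.
Hence
\[
  U^2=\|u\|^2\le C([a]^\top u)^2+C(e_j^\top u)^2 .
\]
Since $D_t([a])\le C\ell=o(t')$, summing gives
$\sum_{(j)}(e_j^\top u_i)^2\ge ct'$. The vector $[a]-[a']$ is orthogonal to
$\one$, so
\[
  \bigl(([a]-[a'])^\top e_j\bigr)^2\sum_{(j)}(e_j^\top u_i)^2
  \le D_t([a]-[a'])\le C\ell .
\]
This proves the second claim. The first is immediate for $j<n$. For $j=n$, apply
the second claim at time $t_1$ to $a$ and $\tilde a$. Since
$\omega\perp\tilde a$, it gives $(\omega^\top a)^2\le C\ell/N$.\qed

\subsection{Proof of Lemma~\ref{lem:conf}}

In $\mathcal P_j$, use an orthonormal basis whose first vector is $a_j/\|a_j\|$.
It is determined before the plane is first used. Put
$M_j:=\sum_{(j)}\xi_iu_i$ and $G_j:=V_j-\Lambda_j$. For $\Sigma\succ0$, integrate
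$\exp(\vartheta^\top M_j-\frac12\vartheta^\top G_j\vartheta)$ against
$\vartheta\sim\mathcal N(0,\Sigma^{-1})$. This gives the mean-one martingale
\[
  Z_j(\Sigma)=\Bigl(\frac{\det\Sigma}{\det(\Sigma+G_j)}\Bigr)^{1/2}
  \exp\Bigl(\tfrac12\|M_j\|^2_{(\Sigma+G_j)^{-1}}\Bigr).
\]
Let $Z_j$ be its average over
$\Sigma_i:=(2\ell)^{-1}\operatorname{diag}(1,2^i)$,
$i=0,\dots,\lfloor2\ell\rfloor$. At most one plane is updated in each round, so
$Z:=\prod_jZ_j$ is a nonnegative martingale with initial value one.

Let $t$ be live and $a\in\mathcal C_{t-1}$. Since $\|a_j\|\ge\one^\top a/\sqrt n$,
Lemma~\ref{lem:align} and $D_t(a)\le d_0$ give
\begin{equation}\label{eq:corner}
  (V_j)_{11}\le C\ell .
\end{equation}
The Schur complement $\varsigma:=\det V_j/(V_j)_{11}$ lies in $[1,CT]$. We have
$V_j\succeq\operatorname{diag}(0,\varsigma)$ and $V_j\succeq\Id$. Choose $i$ with
$2^i\le\varsigma<2^{i+1}$. Then $\Sigma_i\preceq V_j/\ell$, so
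$\Sigma_i+G_j\preceq(1+1/\ell)V_j$. By \eqref{eq:corner},
$\det V_j/\det\Sigma_i\le C\ell^3$. Therefore
\[
  Z_j\ge c\ell^{-5/2}\exp\Bigl(\frac{\|M_j\|^2_{V_j^{-1}}}{2(1+1/\ell)}\Bigr),
  \qquad
  Z\ge2\ell^{-3n}\exp\Bigl(\frac{X_t(a)}{2(1+1/\ell)}\Bigr).
\]
If $X_t(a)>\Gamma(q)$, then $Z>2T^q$. By Ville's inequality, the probability that
this ever happens is at most $\frac12T^{-q}$.\qed

\subsection{Proof of Lemma~\ref{lem:pot}}

\emph{One round.} Consider an accepted input $u$ in one plane, with observation
$y$. Drop the index $j$ and mark updated values by a prime. Put
$q:=\|u\|_{V^{-1}}^2\le C/\sqrt\ell$ and $\epsilon:=e^\top u/\sqrt\nu$, so that
$\epsilon^2\le C/\ell\le1/2$. Since $V'\succeq V$,
\[
  \|\hat a'\|_{V'}^2\le\|S+yu\|^2_{V^{-1}}
  =\|\hat a\|_V^2+2y\,\hat a^\top u+qy^2 .
\]
Next, $z'=(z+\epsilon y)/\sqrt{1+\epsilon^2}$ and
$(1+\epsilon^2)^{-2}\le1-\epsilon^2$. For all real $z$ and $x$,
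\[
  z^4/8-x^4\le(z+x)^4\le z^4+4z^3x+8z^2x^2+3x^4 .
\]
With $x=\epsilon y$, these give
\[
  z'^4-z^4\le4z^3\epsilon y+\epsilon^2(8z^2y^2-z^4/8)+4\epsilon^4y^4
  \le4z^3\epsilon y+130\epsilon^2y^4 .
\]
By \eqref{eq:neutral}, the terms linear in $y$ cancel in $\Phi'-\Phi$. Hence, at
a live time,
\begin{equation}\label{eq:phi}
  \Phi_t\le\sum_{i\le t}q_iy_i^2
  +\frac{130}{\sqrt\ell}\sum_{i\le t}\epsilon_i^2y_i^4 .
\end{equation}
Let $L_t:=\sum_j\log(\det V_j/\det\Lambda_j)=O(\ell)$. Since
$\det V'=(1+q)\det V$ and $\nu'=(1+\epsilon^2)\nu$, we have
$\sum q_i\le(1+o(1))L_t$ and $\sum\epsilon_i^2\le C\ell$.

\emph{Noise terms.} We discard three events, each of probability at most
$T^{-r-1}$. First, for $\vartheta=\ell^{1/4}$, the conditional mean of
$e^{\vartheta q_i\xi_i^2}$ is
$(1-2\vartheta q_i)^{-1/2}\le e^{(1+o(1))\vartheta q_i}$. Ville's inequality
gives, for all $t$,
\[
  \sum_{i\le t}q_i\xi_i^2\le(1+o(1))\sum_{i\le t}q_i+(r+1)\ell^{3/4}.
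\]
Second, discard the event that some $\xi_i^2$ exceeds $2(r+3)\ell$. Third, let
$\bar\xi_i$ equal $\xi_i$ if $\xi_i^2\le2(r+3)\ell$ and zero otherwise. For a
small constant $\vartheta$, we have $\vartheta\epsilon_i^2\bar\xi_i^4\le\xi_i^2/4$.
Since $e^x\le1+xe^x$, the conditional mean of
$e^{\vartheta\epsilon_i^2\bar\xi_i^4}$ is at most
$1+\vartheta\epsilon_i^2\EE[\xi^4e^{\xi^2/4}]\le e^{C\epsilon_i^2}$. Ville's
inequality gives $\sum\epsilon_i^2\bar\xi_i^4\le C\ell$.

Now let $t$ be live with $a\in\mathcal C_{t-1}$. Loads are bounded, so
$\sum\epsilon_i^2y_i^4\le C\ell$. Also
$\sum q_i(a^\top u_i)^2\le Cd_0/\sqrt\ell=o(\ell)$, so Minkowski's inequality
gives $\sum q_iy_i^2\le L_t+o(\ell)$. By \eqref{eq:phi}, $\Phi_t\le L_t+o(\ell)$.

\emph{Determinants.} If $t\le n\ell^2$, then $L_t=O(\log\ell)$. In general,
Hadamard's inequality and \eqref{eq:corner} give $\det V_j\le C\ell N$ for $j<n$
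and $\det V_n\le C\ell T$. Also $\det\Lambda_j\ge1$ and
$\det\Lambda_n\ge N/\sqrt\ell$. Thus
\[
  L_t\le(n-1)\log N+\log(T/N)+O(\log\ell)=(m+o(1))\ell .
\]
This proves both claims.\qed

\section{Proof for Section~\ref{sec:regimes}}\label{app:floor}

\begin{proof}[Proof of Proposition~\ref{prop:floor}]
The upper bound follows from Theorem~\ref{thm:recovery} with $\beta=p=1/2$ and
Lemma~\ref{lem:lq}(i). For the lower bound we may assume $h>2r$, since otherwise
$h<h_c$. Fix an interior point $\bar b\ne\one/n$, the target
$a=g_-(\bar b)\bar b$, and $\pi\in\Psafe(\Theta_0)$.

By \eqref{eq:excite} with $\beta=0$, we have $\mathcal E_T(a)>c_0T$ on
$\mathsf X\cap\{W_T<\ell^2\}$. So we may assume $\PP_a(W_T<\ell^2)\le r/(4h)$,
since otherwise the regret is linear. Apply Lemma~\ref{lem:premature} with
$k=\gamma=1$ and $\mu=h-r$. Then $\QQ_a=\PP_a$ and $\Xi_T=D_T(a)$, so
\[
  \EE_aD_T(a)\le(h-r)\ell+h\ell\Bigl(\frac r{4h}+o(1)\Bigr)+CT^{1-r}
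  \le(h-r/2)\ell .
\]
Put $Y:=\EE\sum_t\zeta^\circ_t(a)^2\in[w^2T,CT]$. The difference
$\zeta-\zeta^\circ$ is the output of a filter with pole $\rho J/K$ driven by
$-\rho\one^\top\delta$. Hence
$\sum_t(\zeta_t-\zeta_t^\circ)^2\le C\mathcal E_T$, and
\[
  \psi\sum_t(\zeta_t-\zeta^\circ_t)a^\top u_t
  \le C\sqrt{\mathcal E_TD_T}\le\lambda\mathcal E_T+CD_T .
\]
By \eqref{eq:cost} and the Cauchy--Schwarz inequality,
$C_T(\pi;a)\ge TJw^2-\psi\sqrt{Y(h-r/2)\ell}-C\ell$.

The oracle may use $u_t=\zeta_tv(a)+\varepsilon\zeta^\circ_ta/\|a\|^2$, where
$\varepsilon:=\sqrt{(h-r/4)\ell/Y}$. Then $|\zeta_t-\zeta_t^\circ|\le C\varepsilon$,
so the inputs lie in the box because $U>U_0$. The expenditure is
$\varepsilon^2\sum_t(\zeta_t^\circ)^2$. Changing one request changes this last sum
by $O(1)$. By the bounded-differences inequality, the expenditure exceeds $d_0$
with probability at most $e^{-cT}$. This policy is therefore chance-safe, and by
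\eqref{eq:cost} its cost is at most $TJw^2-\psi\sqrt{Y(h-r/4)\ell}+C\ell$.
Subtracting gives $R_T(\pi;a)\ge c\sqrt{T\ell}$.
\end{proof}

\end{document}
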